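# How Large Must a Membership Query Be? A Quadratic Threshold for the Dual DFA Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual DFA learning problem the target is a string, the examples are deterministic finite automata (DFAs), and an example is positive if it accepts the string. Cohen showed that this problem is cryptographically hard from random examples but easy with membership queries. His queries are automata as large as the target, which may be far larger than any example. We ask how large the queries must be when the examples have $n$ states. We show that strings of length $L$ can be predicted in polynomial time using queries with $O(n^2\log L)$ states. If the examples are permutation automata, then $2n^2$ states suffice for strings of any length. This threshold is exact: for every $n\ge 40$, with the alphabet part of the input, prediction is cryptographically hard if queries have at most $2n^2-1$ states. Over a fixed three-letter alphabet it remains hard with $n^2/\log^5 n$ states.

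**Keywords:** computational learning theory, dual DFA problem, membership queries, permutation groups

## 1. Introduction

A learner that is allowed to experiment usually cannot make its experiments arbitrarily large. It may, for instance, be able to run a long unknown program only on small test cases. In this paper we study this restriction for the *dual DFA problem* of Cohen (1998), in which a string $s$ denotes the set of DFAs that accept it.

Cohen proved that strings are not polynomially predictable under cryptographic assumptions. He also proved (Cohen, 1998, Theorem 4) that membership queries remove the difficulty: the target can be read off letter by letter, using automata that test its prefixes. These automata have about $|s|$ states. That is harmless for the acyclic examples in his hardness proof, which are larger than the target. An automaton with cycles, however, can be much smaller than the string it reads. If the examples have $n$ states, how many states must the queries have?

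We show that the answer is quadratic. Queries with $O(n^2\log L)$ states always suffice for targets of length at most $L$. When every letter permutes the states of the examples, $2n^2$ states suffice, and under a standard cryptographic assumption $2n^2-1$ do not. The exact lower bound uses a growing alphabet. For three letters we prove the same bound up to a polylogarithmic factor.

Both lower bounds come from an unconditional construction. A boolean formula can be compiled into a string so that $n$-state automata evaluate the formula, while the response of any automaton below the threshold depends on at most two values of the formula. This is a form of black-box obfuscation (Barak et al., 2001) against finite automata.

Earlier work on small tests for strings concerns identifying the string. Richomme and Rosenfeld (2023) reconstruct it from queries about subwords and factors. Work on the *separating words problem* shows that any two strings of length $L$ are distinguished by a DFA with $\tilde O(L^{1/3})$ states (Chase, 2021), recently improved to $L^{1/4+o(1)}$ (arXiv:2612.13417). On the other hand, some binary pairs require $\exp(\Omega(\sqrt{\log L}))$ states (Xu & Regan, 2026). Thus when $n$ is polylogarithmic in $L$, our learner succeeds with queries that are provably too small to identify the target. On the negative side, Angluin and Kharitonov (1995) showed that membership queries do not help for several other concept classes. Here they do help, and the issue is the size at which they begin to.

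Section 2 gives definitions, and Section 3 the learning algorithm. Sections 4 and 5 prove the two hardness results. Section 6 states what remains open.

## 2. Preliminaries

All DFAs are complete. We write $qw$ for the state reached from $q$ by reading $w$. A *permutation automaton* is a DFA in which every letter permutes the states. The expression $[P]$ is $1$ if $P$ holds and $0$ otherwise.

The learner is given an alphabet $\Sigma$, bounds $n$ and $L\ge2$, and parameters $\epsilon,\delta$. The target is a string $s\in\Sigma^*$ of length at most $L$. The learner can draw labeled examples from an unknown distribution on DFAs with at most $n$ states. It can also make *$K$-state queries*, each of which asks whether a chosen DFA with at most $K$ states accepts $s$.

Strings are *polynomially predictable with $K$-state queries* if some learner runs in time polynomial in $n,|\Sigma|,L,1/\epsilon,1/\delta$ and, with probability at least $1-\delta$, outputs a hypothesis with error at most $\epsilon$. The hypothesis must be evaluable in polynomial time without further queries.

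Our negative results use the following assumption.

**Assumption.** *There is a family of pseudorandom functions $\{0,1\}^\lambda\to\{0,1\}$, secure against polynomial-size circuits with oracle access, whose members have boolean formulae of depth $O(\log\lambda)$.*

This holds if either factoring Blum integers or the decisional Diffie–Hellman problem is hard for polynomial-size circuits (Naor & Reingold, 2004).

Permutations act on the right. We write $g^h=h^{-1}gh$ and $[g,h]=g^{-1}h^{-1}gh$. A *word* may contain inverse letters, whereas a *string* may not. We use two standard facts. A normal subgroup of a direct product of nonabelian simple groups is the product of some of the factors. If two permutations have exactly one moved point in common, their commutator is a 3-cycle.

## 3. Predicting strings with small queries

THEOREM 1 *Strings are polynomially predictable with $O(n^2\log L)$-state queries.*

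THEOREM 2 *If the examples are permutation automata, then strings are polynomially predictable with $2n^2$-state queries.*

One algorithm proves both theorems. It works over $\mathbb F=\mathbb Q$ for the first and $\mathbb F=\mathbb F_2$ for the second. As in the learners of Helmbold et al. (1992) and Beimel et al. (2000), every mistake enlarges a linear span. Our learner does not know the vectors in this span, only their inner products and endpoints.

### 3.1. Run vectors

Let the target be $s=s_1\cdots s_\ell$. Consider vectors over $\mathbb F$ indexed by the times $0,\dots,\ell$, with $\langle f,g\rangle=\sum_t f(t)g(t)$. Let $u$ be the unit vector at time $0$. For each letter $\sigma$, define a linear map $D_\sigma$ by
$$(D_\sigma f)(0)=0,\qquad (D_\sigma f)(t)=[s_t=\sigma]\,f(t-1)\quad(t\ge1).$$
For states $r,q$ of a DFA, the *run vector* $f_{r,q}$ is given by $f_{r,q}(t)=[\,rs_1\cdots s_t=q\,]$. It satisfies
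$$f_{r,q}=[q=r]\,u+\sum_{(p,\sigma):\,p\sigma=q}D_\sigma f_{r,p}.\tag{1}$$

The learner keeps a list of examples. Let $V$ be the span of all their run vectors. Let $V^+$ be the span of $u$ and the vectors $D_\sigma f$, where $f$ is a run vector of a listed example. By (1), $V\subseteq V^+$.

LEMMA 1 *Polynomially many queries determine $f(\ell)$ for each listed run vector $f$, and all inner products among the spanning vectors of $V^+$. The queries have at most $2n^2$ states if $\mathbb F=\mathbb F_2$, and $O(n^2\log L)$ states if $\mathbb F=\mathbb Q$.*

**Proof:** To find $f_{r,q}(\ell)$, query the example with start state $r$ and sole accepting state $q$.

We have $\langle u,u\rangle=1$, $\langle u,D_\sigma f\rangle=0$, and $\langle D_\sigma f,D_\tau f'\rangle=0$ for $\sigma\ne\tau$. Now let $f_{r,p}$ and $f'_{r',p'}$ belong to automata $A$ and $A'$. Start the product automaton $A\times A'$ at $(r,r')$ and let it read $s$. Then $\langle D_\sigma f_{r,p},D_\sigma f'_{r',p'}\rangle$ counts the traversals of the edge labeled $\sigma$ that leaves $(p,p')$.

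Attach a counter modulo $k$ to this edge. The resulting DFA has at most $kn^2$ states, and $k$ queries with different accepting sets give the count modulo $k$. Over $\mathbb F_2$, take $k=2$. Over $\mathbb Q$, use all primes up to a bound $O(\log L)$ at which their product exceeds $L$, and apply the Chinese remainder theorem. ■

### 3.2. The learner

Let $M$ be a new example, with start state $q_0$ and accepting set $\mathrm{Acc}$. The learner seeks vectors $g_q\in V$, one for each state of $M$, such that every residual
$$R_q=g_q-[q=q_0]\,u-\sum_{(p,\sigma):\,p\sigma=q}D_\sigma g_p\tag{2}$$
is orthogonal to $V^+$.

Write each $g_q$ as a combination of listed run vectors. By (1) and Lemma 1, the requirement becomes a linear system with known coefficients. If it has a solution, the learner predicts "accept" exactly when $\sum_{q\in\mathrm{Acc}}g_q(\ell)=1$. Otherwise it predicts "reject". This takes polynomial time and no queries. After a mistake, the learner adds $M$ to its list and makes the queries of Lemma 1.

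LEMMA 2 *Suppose all run vectors of $M$ lie in $V$. If $\mathbb F=\mathbb Q$, or if $M$ is a permutation automaton, then the prediction is correct.*

**Proof:** By (1), $g_q=f_{q_0,q}$ is a solution. We must show that every solution gives the correct label.

*Case 1: $\mathbb F=\mathbb Q$.* Each $R_q$ lies in $V^+$ and is orthogonal to it, so $R_q=0$. Induction on $t$ then gives $g_q(t)=f_{q_0,q}(t)$ for all $q$ and $t$.

*Case 2: $M$ is a permutation automaton.* Over $\mathbb F_2$ the residuals need not vanish. Define
$$b_q(t)=[\,qs_{t+1}\cdots s_\ell\in\mathrm{Acc}\,].$$
Exactly one starting state leads to $q$ at time $t$. Hence $b_q=\sum_{r:\,rs\in\mathrm{Acc}}f_{r,q}$, which lies in $V$. Also $b_{ps_t}(t)=b_p(t-1)$. Therefore
$$0=\sum_q\langle R_q,b_q\rangle=\sum_q\sum_{t=0}^{\ell}g_q(t)b_q(t)-b_{q_0}(0)-\sum_p\sum_{t=1}^{\ell}g_p(t-1)b_p(t-1).$$
The sums telescope, leaving $\sum_{q\in\mathrm{Acc}}g_q(\ell)=b_{q_0}(0)$. The right side is the label of $M$. ■

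By Lemma 2 every mistake increases $\dim V$, so there are at most $L+1$ mistakes on any sequence of examples. Testing each successive hypothesis on a fresh sample (Angluin, 1988) gives Theorems 1 and 2.

## 4. Hardness below $2n^2$ states

The queries of Theorem 2 run two examples side by side and keep one extra bit. We now show that not even one state can be saved.

THEOREM 3 *Fix $n\ge40$. Under the Assumption, strings over alphabets of unbounded size are not polynomially predictable with $(2n^2-1)$-state queries, even if the examples are $n$-state permutation automata.*

The queries may be arbitrary DFAs. The proof occupies the rest of this section.

### 4.1. Formulae as words

Let $T=A_n$ and $\gamma=(1\,2\,3)$. Let $F$ be the free group on the alphabet
$$\Gamma=\{c_3,\dots,c_n,\;y_1,\dots,y_m\}.$$
For $x\in\{0,1\}^m$, define a surjection $\pi_x:F\to T$ by $\pi_x(c_j)=(1\,2\,j)$ and $\pi_x(y_i)=\gamma^{x_i}$. Let $M_x$ be the automaton with these transitions, start state $1$, and accepting state $2$. Each element of $T$ is the value of a word of length $O(n)$ in the $c_j$. We call such words *constants*.

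We encode formulae as in Barrington (1989). All 3-cycles are conjugate in $T$, so there are constants $\alpha,\beta$ with $[\gamma^\alpha,\gamma^\beta]=\gamma$. Put
$$\mathrm{AND}(g,h)=[g^\alpha,h^\beta],\qquad \mathrm{NOT}(g)=c_3g^{-1}.$$
Represent false by the empty word, true by $c_3$, and $x_i$ by $y_i$. A depth-$d$ formula $\varphi$ over AND and NOT becomes a word $B_\varphi$ of length $O(n4^d)$, with $\pi_x(B_\varphi)=\gamma^{\varphi(x)}$. Note that in *any* group, a tree of ANDs is trivial whenever one of its leaves is trivial.

### 4.2. What a small permutation group can see

An *action of degree $k$* is a homomorphism $\rho:F\to S_k$. Call an assignment $x$ *visible* to $\rho$ if $\ker\rho\subseteq\ker\pi_x$. Put $N=\bigcap_x\ker\pi_x$.

LEMMA 3 *We have $\rho(w)\in\rho(N)$ if and only if $\pi_x(w)=1$ for every visible $x$. If $t$ assignments are visible, then $\rho(F)/\rho(N)\cong T^t$.*

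**Proof:** The $\pi_x$ have distinct kernels, since an automorphism of $T$ that fixes every $(1\,2\,j)$ is trivial. As $T$ is nonabelian and simple, they identify $F/N$ with $\prod_xT$ (Hall, 1936). The image of $\ker\rho$ in this product is normal, so it is the product of the factors indexed by invisible assignments. Thus $N\ker\rho=\bigcap_{x\text{ visible}}\ker\pi_x$, which gives both claims. ■

We next use a theorem of Maróti (2002, Theorem 1.1). A primitive group $X$ of degree $d$ satisfies one of the following:

- $A_k^r\le X\le S_k\wr S_r$, in the product action on $r$-tuples of $j$-element subsets, with $d=\binom kj^r$;
- $X$ is one of the Mathieu groups $M_{11},M_{12},M_{23},M_{24}$;
- $|X|<d^{1+\lfloor\log_2d\rfloor}$.

For $n\ge40$ we have $n!/2>(2n^2)^{1+\log_2(2n^2)}$. The right side exceeds $|M_{24}|$, and also exceeds $24^rr!$ for $r\le\log_2(2n^2)$. Consequently:

> (∗) If $X$ is primitive of degree less than $2n^2$ and $|X|\ge|T|$, then the first case holds, with $k\ge5$, $r<n$, and $|X:A_k^r|<|T|$.

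LEMMA 4 *Let $t\in\{0,1,2\}$, and let $G$ be a transitive group of degree $d$ with a surjection $\mu:G\to T^t$. Then $d\ge n^t$. If $d<2n^t$, then $\mu$ is an isomorphism.*

**Proof:** The proof is by induction on $d$. The case $t=0$ is trivial, and we may assume $d<2n^t$.

*Case 1: $G$ is primitive.* Apply (∗), and suppose $\ker\mu\ne1$. Since $A_k^r$ has trivial centralizer in $S_k\wr S_r$, it meets $\ker\mu$ nontrivially. The intersection is a product of factors of $A_k^r$. It is normal in a primitive group, hence transitive, so it contains all the factors. Then $|\mu(G)|<|T|$, a contradiction.

Thus $G\cong T^t$. If $t=1$, then $d\ge n$ by comparing orders. If $t=2$, the two factors are transitive and commute. They are therefore regular, and $d=|T|\ge n^2$.

*Case 2: $G$ preserves a partition into $r>1$ blocks of size $b>1$.* Let $H$ be the kernel of the action on blocks. Then $P=\mu(H)$ is a product of $j$ of the $t$ factors. The group $G/H$ is transitive of degree $r$ and maps onto $T^{t-j}$. Let $\mu':G\to P$ be $\mu$ followed by projection.

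Let $H_i$ be the subgroup of $H$ fixing block $i$ pointwise. Each $\mu(H_i)$ is normal in $P$, and hence is a product of factors. The $H_i$ are conjugate in $G$, so they all have the same image $P'$. The iterated commutator $[H_1,\dots,H_r]$ lies in $\bigcap_iH_i=1$, and it maps onto $P'$ because $P'$ is perfect. Hence $P'=1$.

Let $G_i$ and $C_i$ be the setwise and pointwise stabilizers of block $i$ in $G$. Since $[C_i,H]\le H_i$, the group $\mu'(C_i)$ centralizes $P$, and so is trivial. Therefore $\mu'$ induces a surjection onto $P$ from $G_i/C_i$, a transitive group of degree $b$.

By induction, $r\ge n^{t-j}$ and $b\ge n^j$, so $d\ge n^t$. Since $rb<2n^t$, we also have $r<2n^{t-j}$ and $b<2n^j$. By induction again, $G/H\cong T^{t-j}$ and each map $G_i/C_i\to P$ is an isomorphism. Thus $H\cap\ker\mu$ lies in every $C_i$ and is trivial. It follows that $|G|=|T|^t$. ■

### 4.3. Erasing the implementation

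By Lemma 3, the visible values of $\varphi$ determine $\rho(B_\varphi)$ modulo $\rho(N)$. Its position within that coset may still reveal how $\varphi$ is written. We now remove this information.

Let $n\le K<2n^2$. An *eraser for degree $K$* is a word $Z(g)$, in $\Gamma$ and one further variable $g$, such that for all $w\in F$:

- **(E1)** if $\rho$ has degree at most $K$ and $\rho(w)\in\rho(N)$, then $\rho(Z(w))=1$;
- **(E2)** if $\pi_x(w)=\gamma$, then $\pi_x(Z(w))=\gamma$.

Given an eraser, define
$$W_\varphi=\mathrm{NOT}\bigl(Z(\mathrm{NOT}(Z(B_\varphi)))\bigr).$$
Applying (E2), and (E1) with $\rho=\pi_x$, gives $\pi_x(W_\varphi)=\gamma^{\varphi(x)}$.

LEMMA 5 *A transitive action $\rho$ of degree at most $K$ has at most two visible assignments, and at most one if $K<n^2$. The value $\rho(W_\varphi)$ depends on $\varphi$ only through its values at these assignments.*

**Proof:** Suppose at least two assignments are visible. By Lemmas 3 and 4, the degree is at least $n^2$ and $\rho(F)\cong T^2$. So exactly two assignments $x,x'$ are visible, and $\rho(N)=1$. Then $\rho(W_\varphi)$ is determined by $\gamma^{\varphi(x)}$ and $\gamma^{\varphi(x')}$.

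If none is visible, then $\rho(N)=\rho(F)$, and (E1) gives $\rho(W_\varphi)=\rho(c_3)$.

Finally, suppose only $x$ is visible. If $\varphi(x)=0$, then Lemma 3 and (E1) make the inner $Z$ trivial, so $\rho(W_\varphi)=\rho(\mathrm{NOT}(Z(c_3)))$. If $\varphi(x)=1$, they make the outer $Z$ trivial, so $\rho(W_\varphi)=\rho(c_3)$. ■

To build an eraser we use a commutator tree, the device by which Kozma and Thom (2016) combine group laws.

LEMMA 6 *For fixed $n$ and $K$, an eraser can be constructed in time polynomial in $m$.*

**Proof:** Put $\ell_0=K!\,|T|^{2^{K!}}$, a constant. Let $U$ be the set of words in $N$ of length at most $\ell_0$. Such words involve boundedly many letters, so $U$ can be listed in polynomial time.

We claim that $\rho(U)=\rho(N)$ for every action of degree at most $K$. Choose one representative $y_i$ for each value taken by $\rho(y_1),\dots,\rho(y_m)$. Replacing each $y_i$ by its representative preserves values under $\rho$. It also maps $N$ into $N$, since composing it with any $\pi_x$ gives some $\pi_{x'}$.

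So each element of $\rho(N)$ is the value of a word in $N$ that uses only the $c_j$ and at most $K!$ representatives. The joint image of the group on these letters, under $\rho$ and all the $\pi_x$, has order at most $\ell_0$. Hence some word of length at most $\ell_0$ has the same joint image. This proves the claim.

Let $Z(g)$ be a balanced tree of ANDs with leaves $gv^{-1}$, for $v\in U$. Its length is $O(|U|^2)$. Under the hypothesis of (E1) some leaf is trivial, and under that of (E2) every leaf equals $\gamma$. ■

### 4.4. From words to strings

PROPOSITION 1 *Fix $n\ge40$. From a depth-$d$ formula $\varphi$ on $m$ variables one can compute, in time $\mathrm{poly}(m,2^d)$, a string $s_\varphi\in\Gamma^*$ with the following properties.*

1. *$M_x$ accepts $s_\varphi$ if and only if $\varphi(x)=1$.*
2. *From any DFA $A$ with fewer than $2n^2$ states one can compute, in polynomial time, a set $X(A)$ of at most two assignments. Whenever $\varphi$ and $\psi$ agree on $X(A)$, the automaton $A$ gives the same answer on $s_\varphi$ and $s_\psi$.*

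**Proof:** Let $K=2n^2-1$ and $e=K!$. Obtain the string $W_\varphi^+=\sigma_1\cdots\sigma_r$ from $W_\varphi$ by replacing every $\sigma^{-1}$ with $\sigma^{e-1}$.

To handle arbitrary DFAs we use a string of minimal rank (Sauer & Stone, 1991). Let $v$ be the concatenation of all strings of length $K^K$, let $z=v^e$, and put
$$s_\varphi=z\,\sigma_1z\,\sigma_2z\cdots\sigma_rz.\tag{3}$$
In $M_x$ the string $z$ acts trivially, which gives property 1.

Let $A$ have state set $Q$ and start state $q_0$. Every map in its transition monoid is induced by a string shorter than $K^K$, and hence by a factor of $z$. So $I=Qz$ is as small as the image of any string. For every letter $\sigma$, the set $I\sigma z$ lies in $I$, and by minimality it equals $I$.

The strings $\sigma z$ therefore define an action on $I$. Let $\rho$ be its restriction to the orbit of $q_0z$. After reading $s_\varphi$, the automaton is in state $(q_0z)\rho(W_\varphi)$.

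Let $X(A)$ be the set of assignments visible to $\rho$, and apply Lemma 5. Since $\rho(F)$ has bounded order, $X(A)$ can be found by trying all homomorphisms $\rho(F)\to T$. ■

**Proof of Theorem 3:** Suppose a learner exists. We build a distinguisher with an oracle for $f:\{0,1\}^m\to\{0,1\}$, where $m=\lambda$. Run the learner with $\epsilon=\delta=1/10$ and with $L$ the polynomial length bound of Proposition 1. Cut off both the learner and its hypothesis at their time bounds.

To supply an example, choose $x$ uniformly and return $M_x$ with label $f(x)$. To answer a query $A$, evaluate $f$ on $X(A)$, choose a constant or literal $\psi$ that agrees with these at most two values, and run $A$ on $s_\psi$. At the end, choose a fresh $x$ and test whether the hypothesis gives $M_x$ the label $f(x)$.

If $f$ is a member of the pseudorandom family, with formula $\varphi$, this is an exact simulation of learning $s_\varphi$. The test then succeeds with probability at least $0.81$. If $f$ is a random function, it succeeds with probability at most $1/2+\mathrm{poly}(\lambda)2^{-m}$. This contradicts the Assumption. ■

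## 5. Hardness over a three-letter alphabet

If both $n$ and the alphabet are fixed, there are only finitely many examples. We therefore let $n$ grow.

THEOREM 4 *Under the Assumption, strings over a three-letter alphabet are not polynomially predictable with $(n^2/\log^5n)$-state queries, even if the examples are $n$-state permutation automata.*

An example now holds only $O(n\log n)$ bits, so the constants of Section 4 are too large. We will reduce them to $2^{O(n)}$. Throughout this section $n$ is large, $K=\lfloor n^2/\log^5n\rfloor$, and $m\le n\log n$. We call a quantity *moderate* if it is $2^{O(n/\log^2n)}$.

### 5.1. Background

We use the following known results.

- **(a)** Every subgroup of $S_K$ has diameter at most $\Delta=\exp((1+o(1))\sqrt{K\ln K})$ with respect to every generating set, inverses allowed (Babai & Seress, 1992). In particular, element orders are at most $2\Delta+1$. For our $K$, the bound $\Delta$ is moderate.
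- **(b)** The lazy random walk on a list of $k$ generators and their inverses, in a group $G$ of diameter at most $\Delta$, has spectral gap at least $1/(4k\Delta^2)$ (Diaconis & Saloff-Coste, 1993). So after $O(k\Delta^2\log|G|)$ steps, every element has probability at least $1/(2|G|)$.
- **(c)** If $k$ divides $|G|$, then $k$ divides the number of solutions of $g^k=1$ in $G$. This is Frobenius's theorem (Isaacs & Robinson, 1992).
- **(d)** The relations $c_j^3=1$ and $(c_ic_j)^2=1$, for $i\neq j$, present $T$ on the generators $(1\,2\,j)$. This is Carmichael's presentation (Coxeter & Moser, 1980).
- **(e)** Every function $G^2\to G$ on a finite nonabelian simple group is given by a word with constants from $G$ (Maurer & Rhodes, 1965).
- **(f)** There are two distinct binary strings of the same length $h=\exp(O(\log^2K))$ that agree under every substitution of elements of $S_K$ (Xu & Regan, 2026, Theorem 2.1).
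- **(g)** For an alphabet of size at most $K$, there is a string $v$ of length $\exp(O(\log^2K))$ with the following property. In every DFA whose state set $Q$ has size at most $K$, the string $v$ and all the strings $\sigma v$ permute $Qv$ (Xu & Regan, 2026, Section 2.5).

### 5.2. A shorter eraser

LEMMA 7 *There is an eraser for degree $K$ of moderate length.*

**Proof:** Fix a prime $p$ with $n/2<p\le n-2$, and put $\nu=\lfloor K/(p-1)\rfloor$. The power of $p$ dividing $K!$ is at most $p^\nu$. Both $p^\nu$ and $(m+1)^{\nu+1}$ are moderate. By adding fixed points, we may regard every action as a map $\rho:F\to S_K$. Write $G=\rho(F)$ and $R=\rho(N)$.

We construct three lists of words in $N$. Each has moderate total length and works for all $\rho$ at once.

*Step 1: words whose normal closure is $R$.* Let $S\subseteq\{1,\dots,m\}$ have size at most $\nu+1$. For $a\in\{0,1\}^S$, conjugating an AND of literals by a constant gives a word $c_{j,a}$, of length $\mathrm{poly}(n)$, whose value under $\pi_x$ is $(1\,2\,j)$ if $x|_S=a$ and is $1$ otherwise. For every such $S$, list the relators that express:

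- the relations (d) for the words $c_{j,a}$, for each $a$;
- commutation of $c_{j,a}$ with $c_{j',a'}$ for $a\ne a'$;
- $c_j=\prod_ac_{j,a}$, and $y_i=\prod_{a:\,a_i=1}c_{3,a}$ for $i\in S$.

These relators lie in $N$. Let $R'\le R$ be the normal closure of their values, and put $H=G/R'$. Let $F_S$ be generated by the $c_j$ and the $y_i$ with $i\in S$, and let $H_S$ be its image in $H$.

The relators make $F_S\to H_S$ factor through the evaluation map $F_S\to T^{\{0,1\}^S}$. Hence $H_S\cong T^{t(S)}$ for some $t(S)$. Since $p$ divides $|T|$, we have $t(S)\le\nu$.

Start with $S=\emptyset$, and repeatedly add an index $i$ for which the image of $y_i$ lies outside $H_S$. Each addition increases $t(S)$, so the process stops with $|S|\le\nu$ and $H=H_S$.

Let $\chi:F\to T$ be the map onto one factor of $H$. For each $i$, its restriction to $F_{S\cup\{i\}}$ is evaluation at some assignment, followed by an automorphism of $T$. That automorphism is determined by the values $\chi(c_j)$, so it does not depend on $i$. Thus $\chi$ is some $\pi_x$ followed by an automorphism, and $\chi(N)=1$. It follows that $R'=R$.

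*Step 2: words that generate $R$.* Put $J=\lceil\log_2K!\rceil$. Suppose a subgroup of $G$ does not contain a conjugacy class $C$. Its normal core is disjoint from $C$, and is the intersection of at most $J$ of its conjugates. So the subgroup omits at least a $1/J$ fraction of $C$.

Draw independent words $v_1,\dots,v_{Jk}$ of moderate length, using the walk (b) on the letters. Divide them into $J$ batches of size $k$. Fix $\rho$ and $g\in G$. Until the conjugates $g^{\rho(v_i)}$ generate the normal closure of $g$, each batch enlarges the subgroup they generate, except with probability $\exp(-k/(2J))$. At most $J$ enlargements are needed.

There are at most $(K!)^{|\Gamma|+1}$ pairs $(\rho,g)$. So for some $k=\mathrm{poly}(n)$, one choice of the $v_i$ works for all pairs. Conjugating the first list by these words gives the second list.

*Step 3: words that remove the prime $p$.* By (c), at least a $p^{-\nu}$ fraction of the elements of $R$ have order prime to $p$. Draw $p^\nu\,\mathrm{poly}(n)$ words using the walk (b) on the second list. The same union bound gives a list $U\subseteq N$ with this property: for every $\rho$ and every $g\in R$, some $v\in U$ makes the order of $g\rho(v)$ prime to $p$.

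*The eraser.* Let $\zeta=(1\,2\cdots p)$. As $\zeta$ is a product of 3-cycles, there is a product $P(g)$ of at most $n$ conjugates of $g$ by constants with $P(\gamma)=\zeta$. The commutator of $\zeta$ with $(1,n-1,n)$ is a 3-cycle. So there is a word $P'(g)$, a conjugate of the commutator of $g$ with a constant, with $P'(\zeta)=\gamma$.

Let $Z(g)$ be a balanced tree of ANDs with leaves
$$P'\bigl((P(g)v)^a\bigr),\qquad v\in U,\quad 1\le a\le p(2\Delta+1),\quad a\equiv1 \pmod p.$$
Its length is moderate. Under the hypothesis of (E2), every leaf equals $\gamma$.

If $\rho(w)\in R$, then $\rho(P(w))\in R$, so some $\rho(P(w)v)$ has order prime to $p$. One of the allowed exponents $a$ is a multiple of that order. The corresponding leaf is trivial, which proves (E1). ■

### 5.3. Removing inverses

We can no longer afford an exponent that works in all of $S_K$. Instead put
$$e=\prod_{q\le n,\ q\text{ prime}}q^{\lfloor\log_qK\rfloor}=2^{O(n)}.$$

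LEMMA 8 *If a transitive action $\rho$ of degree at most $K$ has a visible assignment, then $g^e=1$ for all $g\in\rho(F)$.*

**Proof:** A maximal chain of block systems gives primitive groups $X_1,\dots,X_b$ whose degrees multiply to the degree of $\rho$. The kernels of the actions on these block systems form a normal series of $\rho(F)$. Its $i$-th quotient is a subdirect product of normal subgroups of copies of $X_i$. So every composition factor of $\rho(F)$ is a composition factor of some $X_i$.

In particular, some $X_i$ has $T$ as a composition factor, and so has degree at least $n$. In (∗) we must then have $k=n$, so no prime above $n$ divides $|X_i|$. The other $X_j$ have degree at most $K/n<n$.

Thus no prime above $n$ divides $|\rho(F)|$. Every prime power dividing an element order divides a cycle length, and so is at most $K$. ■

The remaining actions may have larger exponent. We arrange that they cannot tell the letters apart.

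LEMMA 9 *For formulae $\varphi$ of depth at most $d$, there are strings $s_\varphi\in\Gamma^*$ of length $2^{O(n)}4^d$ such that:*

1. *$M_x$ accepts $s_\varphi$ if and only if $\varphi(x)=1$;*
2. *for each DFA $A$ with at most $K$ states there is an assignment $x(A)$ such that the answer of $A$ on $s_\varphi$ depends only on $\varphi(x(A))$.*

*Given $2^{O(n)}$ bits of advice independent of $\varphi$ and $A$, both $s_\varphi$ and $x(A)$ can be computed in time $2^{O(n+d)}$.*

**Proof:** We first write words as fractions of strings. Cancel the common prefix of the two strings in (f), so that they begin with different letters. Substituting any strings $B,C$ for those letters gives strings $B',C'$ with $BB'=CC'$ in every action of degree at most $K$. Their lengths are at most $h\max(|B|,|C|)$. In all such actions,
$$(EB^{-1})(CD^{-1})=(EB')(DC')^{-1}.$$
So two fractions can be multiplied at the cost of a factor $h+1$ in length. Two denominators can be replaced by a common one at the same cost.

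Let $Z$ be the eraser of Lemma 7. Put $Y_{y_i}=Z(y_i)$. Let $Y_{c_j}$ be the conjugate of $Z(c_3)$ by a constant that takes $\gamma$ to $(1\,2\,j)$. Then $\pi_x(Y_\sigma)=\pi_x(\sigma)$ for every letter $\sigma$. In an action of degree at most $K$ with no visible assignment, every $Y_\sigma$ is trivial.

Apply the fraction operations along balanced trees, of total depth $O(n/\log^2n)$. This gives strings $E_\sigma$ and one string $D$, all of length $2^{O(n)}$, such that $Y_\sigma=E_\sigma D^{-1}$ in every action of degree at most $K$.

Form $W_\varphi$ with this eraser, and replace each $\sigma^{-1}$ by $\sigma^{e-1}$. Call the result $\sigma_1\cdots\sigma_r$. Let $r^*=2^{O(n)}4^d$ bound $r$ for all formulae of depth at most $d$, and put
$$t_\varphi=(E_{\sigma_1}D^{e-1})\cdots(E_{\sigma_r}D^{e-1})\,D^{e(r^*-r)}.$$
Let $\rho$ be a transitive action of degree at most $K$, and define a second action by $\rho'(\sigma)=\rho(Y_\sigma)$.

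- If $\rho$ has no visible assignment, then $\rho(t_\varphi)=\rho(D)^{er^*}$, which does not depend on $\varphi$.
- Otherwise Lemma 8 gives $\rho(t_\varphi)=\rho'(W_\varphi)$. In particular, $\pi_x(t_\varphi)=\gamma^{\varphi(x)}$.

Finally take $v$ from (g), put $z=v^e$, and interleave $t_\varphi$ with $z$ as in (3) to obtain $s_\varphi$. Property 1 follows because $z$ acts trivially in $M_x$.

Given $A$, let $\rho$ be the action of the strings $\sigma z$ on the orbit of $q_0z$. Restrict $\rho'$ to its own orbit of $q_0z$. Set $x(A)_i=0$ if $Z(y_i)$ is trivial in this restricted action, and $x(A)_i=1$ otherwise.

By Lemma 5 the restricted action has at most one visible assignment. If it has one, then Lemma 3, (E1) and (E2) show that it is $x(A)$. Property 2 now follows from the two cases above and Lemma 5. The advice consists of $Z$, the $E_\sigma$, $D$ and $v$. ■

### 5.4. Reducing the alphabet

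LEMMA 10 *For some $m\le n\log n$ with $m/n\to\infty$, the letters of $\Gamma$ have spellings of length $2^{O(n)}$ over $\{0,1,\star\}$ with the following property. From each $x\in\{0,1\}^m$ one can efficiently construct an $n$-state permutation automaton in which the spelling of each $\sigma$ acts as $\pi_x(\sigma)$.*

**Proof:** Let $k\ge 6$ be even. Let it tend to infinity slowly enough that $k!\le n$ and the words in (e) for $A_k$ have length at most $n$. Form $\lfloor n/k\rfloor$ disjoint blocks of $k$ states, with $\{1,\dots,k\}$ as block $0$.

The letters $0$ and $1$ act as fixed generators of $T$. The letter $\star$ acts on each block $j\ge1$ as an even permutation $\eta_j$ that encodes $\lfloor\log_2(k!/2)\rfloor$ bits of $x$, and it fixes all other states. This stores $m=\Theta(n\log k)$ bits.

By (a), every fixed element of $T$ has a spelling of length $2^{O(n)}$, with inverses written as $(e-1)$-th powers. This handles the letters $c_j$.

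Let $\omega_j\in T$ exchange blocks $0$ and $j$, preserving their order. Then $\star^{\omega_j}$ acts on block $0$ as $\eta_j$. Let $\tau_1,\tau_2$ generate the alternating group on block $0$. Conjugating them by $\star^{\omega_j}$ gives the pair $(\tau_1^{\eta_j},\tau_2^{\eta_j})$, which determines $\eta_j$. By (e), for each bit $x_i$ stored in block $j$, a fixed word in this pair and constants equals $\gamma^{x_i}$. Spelling out that word gives the spelling of $y_i$. ■

**Proof of Theorem 4:** Take $\lambda=2^n$, and restrict the pseudorandom functions to $m$ input bits by padding with zeros. Their formulae have depth $O(n)$. The strings of Lemma 9, spelled as in Lemma 10, therefore have length $\mathrm{poly}(\lambda)$.

Repeat the proof of Theorem 3, using the automata of Lemma 10 as examples, with start state $1$ and accepting state $2$. A query over three letters induces, through the spellings, a DFA $A$ over $\Gamma$ with the same states. Answer it by running $A$ on $s_\psi$, where $\psi$ is the constant $f(x(A))$.

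With the advice and spellings built in, the distinguisher is a circuit of size $\mathrm{poly}(\lambda)$. Since $m/n\to\infty$, the term $\mathrm{poly}(\lambda)2^{-m}$ tends to zero. This again contradicts the Assumption. ■

## 6. Conclusions

A learner does not need to identify a string in order to predict which small automata accept it. It is enough to count edge traversals in products of two examples, and for permutation automata it is enough to count them modulo two. Conversely, a string can be arranged so that any query with fewer than $2n^2$ states reveals no more than two values of the function it computes. For permutation examples the threshold is thus exactly $2n^2$ over unrestricted alphabets, for every $n\ge40$, and $n^{2-o(1)}$ over three letters.

Three questions remain open. We do not know whether the factor $\log L$ in Theorem 1 can be removed for arbitrary DFAs. We do not know whether the threshold is exactly $2n^2$ over a fixed alphabet. Finally, our hard strings are very long compared with the examples: they have length $2^{O(n)}$ in Theorem 4, and unbounded length in Theorem 3. Smaller queries may suffice when $L$ is polynomial in $n$.
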